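# The Price of a Parametric Censoring Model in Smoothed Censored Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothed censored quantile regression with parametric inverse censoring weights has been reported to be robust to misspecification of the censoring law. We determine how far this robustness extends. Suppose that censoring is independent and acts on a window of length $s$, that the true and working weights are bounded, and that the regression function is spread over $s$ units of noise. Consider any working model with $d$ parameters whose fit uses only follow-up times and censoring indicators, and concentrates around a value that is continuous in the censoring hazard. We prove that its worst-case error is at least of order $s/(s^2+d^2)$, once the sampling and smoothing errors fall below this level. When this quantity is small, a step-function model attains it, and for $d\le s$ so does simply deleting the censored cases. For bounded $s$, we also find the minimax rate $\sqrt{p/n}+B^{-2}$, when it is small, over all estimators based on the uncensored cases and a $B$-bit summary of the follow-up data. Finally, with a normal working model and exponential censoring, where the weights are unbounded, the estimator can diverge almost surely.

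**Keywords:** censored quantile regression; convolution smoothing; misspecification; lower bound; nonlinear width

**MSC:** 62N01; 62N02; 62C20

## 1. Introduction

The linear quantile regression model [1] relates a response $y$ to covariates $x\in\mathbb R^p$ through

$$y=x^T\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau. \tag{1}$$

When $y$ is right-censored, a standard remedy is to weight each uncensored case by the inverse of its probability of being observed. Koul et al. [2] and Stute [3] developed this idea for mean regression, Bang and Tsiatis [4] applied it to median regression, and Overgaard [5] compared several of its variants. All of them estimate the weights by the Kaplan–Meier (KM) method.

Wang et al. [6] combined such weights with the convolution smoothing of Fernandes et al. [7] and He et al. [8]. They replace the KM estimator by a parametric fit and, for a correctly specified family, state an error bound of essentially the order $\sqrt{p/n}+h^2$, where $h$ is the bandwidth. They also report that wrong families change the error very little in simulations. This raises the question of whether the bound extends to misspecified families, perhaps after a better choice of family or fitting rule.

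Earlier work addresses parts of this question. Goldberger [9] showed that, for jointly normal variables, selection on the response multiplies the least squares slopes by a factor that approaches one as the signal grows. Breslow and Crowley [10] showed that life tables with fixed intervals are generally inconsistent. Hirano et al. [11] gave sufficient growth conditions for a particular sieve model of the weights. Kang and Schafer [12] and, for censoring, Yang and Zhao [13] illustrated the effect of wrong weights numerically. Balakrishnan et al. [14] proved lower bounds for functionals in terms of the accuracy of a given nuisance estimate. We know of no earlier bound for censored regression that covers all working models of a given size.

Our results assume independent censoring on a window of length $s$, bounded weights, and a regression function spread over $s$ units of noise (conditions A1–A4 below). The contributions are as follows. (1) Every $d$-parameter working model with a stable fit that ignores the covariates has a worst-case bias at least of order

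$$\Delta(s,d)=\frac{s}{s^2+d^2}. \tag{2}$$

A suitable model attains this order whenever it is small. (2) If $p\ge4d+6$, a stable fit that uses the covariates can gain at most a factor of order $\sqrt{d+1}$. (3) A second lower bound needs neither stability nor the weighted form of the estimator. It measures model size in bits, and it is sharp when either $s$ or the number of bits is bounded.

The first lower bound uses the Borsuk–Ulam theorem as in the nonlinear widths of DeVore et al. [15], with the parametrization of sign patterns due to Hobby and Rice [16]. The second is a reduction from the index problem of communication complexity [17].

Section 2 gives the setting and the theorems, and Section 3 applies them to the simulation design of [6]. Sections 4 and 5 contain the discussion and conclusions. The proofs are in Appendix A.

## 2. Methods

We observe $n$ independent copies of $(z,\delta,x)$, where $z=\min(y,c)$, $\delta=\mathbb I(y\le c)$ and $c$ is the censoring variable. Write $S(t)=\mathbb P(c>t)$, $\mu=x^T\beta^*$, $\Sigma=\mathbb E xx^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Let $F$ be the law of $y$.

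Let $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$, $K_h(u)=K(u/h)/h$ and $\ell_h=\rho_\tau*K_h$. Fix $W\ge3$, and let $\mathcal S$ be the set of nonincreasing functions from $\mathbb R$ to $[1/W,1]$. A *fit* is a data-dependent element $\hat S$ of $\mathcal S$; only its values on the support of $y$ matter. The estimator of [6] is any minimizer $\hat\beta$ of $Q_{\hat S}$, where

$$Q_V(\beta)=\frac1n\sum_{i=1}^n\frac{\delta_i}{V(z_i)}\,\ell_h(z_i-x_i^T\beta). \tag{3}$$

Throughout, $n\ge p\ge3$ and $s\ge1$. We fix a constant $A$ that is large enough in terms of $\tau$, and we use the following conditions.

**A1.** $K$ is a symmetric probability density with $\kappa_2=\int u^2K(u)\,du<\infty$.

**A2.** Model (1) holds. The conditional density $f_x$ of $\varepsilon$ has Lipschitz constant and total variation at most $A$. Moreover, $f_x(0)\ge1/A$ and $\mathbb E(\varepsilon^2\mid x)\le A$.

**A3.** The variable $c$ is independent of $(x,y)$, takes values in $[0,s]\cup\{\infty\}$, and satisfies $\mathbb P(c=\infty)\ge1/W$.

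**A4.** $\Sigma$ is positive definite. For all $t\in\mathbb R$ and $\|v\|_\Sigma=1$,
$$\mathbb E|v^Tx|^3\le A,\qquad \mathbb E\{|v^Tx|\,\mathbb I(|\mu-t|\le1)\}\le A/s .$$

We always assume A1, and $\mathcal P=\mathcal P(s,p)$ denotes the class of laws satisfying A2–A4. The positive constants $c_0$ and $C$ depend only on $(\tau,K,A,W)$ and may change from line to line.

**Remark 1.** If $0\le y\le s$, then A3 amounts to independent nonnegative censoring with bounded weights, because values $c>s$ can be replaced by $\infty$. The last inequality of A4 is automatic for $s=1$. Condition A4 holds for every log-concave design in which $\mu$ has standard deviation at least $s$, since isotropic log-concave densities in one and two dimensions have an exponential envelope [18]. Thus $s$ measures the signal-to-noise ratio.

A single real number can encode a whole data set, so a parameter count is meaningful only under some stability condition. Let $\mathcal H_s$ be the set of censoring hazards $\lambda$ with $1/(2s)\le\lambda\le1/s$ on $[0,s]$ and $\lambda=0$ elsewhere. These satisfy A3.

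**Definition 1.** A fit is *$(d,\eta)$-regular* at a given law of $(x,y)$ if there are a family $\{S_\theta:\theta\in\Theta\}\subset\mathcal S$ with $\Theta\subset\mathbb R^d$ and an $L^1$-continuous map $\theta:\mathcal H_s\to\Theta$ such that

$$\mathbb E_\lambda\int|\hat S-S_{\theta(\lambda)}|\,dF\le\eta\qquad\text{for all }\lambda\in\mathcal H_s. \tag{4}$$

Nothing is assumed about how $S_\theta$ depends on $\theta$.

**Theorem 1** (Lower bound for every regular working model). *Let $d\ge0$ and $0<\alpha<1/2$. There is a law $F_s$ on $[s/4,7s/4]$, depending only on $s$ and $\tau$, with the following properties.*

*(a) Let $\hat S$ be computed from $(z_i,\delta_i)_{i\le n}$ alone, and let it be $(d,\eta)$-regular when $y\sim F_s$. If*
$$h^2+\alpha^{-1}\big(\eta+\sqrt{p/n}\big)\le c_0\Delta(s,d), \tag{5}$$
*then some law in $\mathcal P$ satisfies*
$$\mathbb P\{\|\hat\beta-\beta^*\|_\Sigma\ge c_0\Delta(s,d)\}\ge1-2\alpha. \tag{6}$$

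*(b) Let $p\ge4d+6$. There is a single law of $(x,y)$ such that the same conclusion holds for every fit that is $(d,\eta)$-regular at this law, even one that uses the covariates. In this case $\Delta(s,d)$ is replaced by $\Delta(s,d)/\sqrt{d+1}$ in (5) and (6).*

**Remark 2.** The law in (6) depends on the fit only through $\{S_\theta\}$ and $\theta(\cdot)$, and (4) is used only at that law. For fixed $(s,d,p)$ and $h\to0$, it is therefore enough that the left side of (4) tends to zero for each $\lambda$. One fixed law then gives an error of at least $c_0\Delta(s,d)$ with probability tending to one. This covers maximum likelihood in any continuously parametrized family in $\mathcal S$ under White's conditions [19]: compact $\Theta$, a continuous dominated log-likelihood, and a unique pseudo-true value. The continuity of $\theta(\cdot)$ follows from the maximum theorem.

The next theorem shows that the order in part (a) is exact.

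**Theorem 2** (Matching upper bound). *Let $0<\alpha<1/2$ and $b=\alpha^{-1}\sqrt{p/n}+h^2+\Delta_*$. In each case below, if $b\le c_0$, then*
$$\sup_{\mathcal P}\mathbb P\{\|\hat\beta-\beta^*\|_\Sigma>Cb\}\le2\alpha .$$

*(a) The fit is arbitrary, possibly $\hat S\equiv1$, and $\Delta_*=1/s$.*

*(b) The fit is a suitable step function with at most $d$ parameters, and $\Delta_*=\Delta(s,d)$. This fit is $(d,C/\sqrt n)$-regular when $y\sim F_s$.*

*(c) The fit is suitably selected from a fixed list of at most $2^B$ functions, and $\Delta_*=\Delta(s,B)$.*

*The fits in (b) and (c) are computed from $(z_i,\delta_i)_{i\le n}$ alone.*

For $d\le s$, we have $1/(2s)\le\Delta(s,d)\le1/s$. In the worst case, therefore, the first $s$ parameters of a censoring model gain at most a constant factor over deleting the censored cases. Beyond that point the bias decreases like $d^{-2}$.

Our second lower bound allows the uncensored cases to be used in any way.

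**Theorem 3** (Lower bound for arbitrary estimators). *Let $B\ge0$ be an integer, and let $\mathsf m$ be any function of $(z_i,\delta_i)_{i\le n}$ with at most $2^B$ values. Let $\check\beta$ be any function of $\mathsf m$ and $(\delta_i,\delta_iz_i,\delta_ix_i)_{i\le n}$. Then*
$$\sup_{\mathcal P}\mathbb P\left\{\|\check\beta-\beta^*\|_\Sigma\ge c_0\left(\sqrt{\frac pn}+\frac1{s(1+B)^2}\right)\right\}\ge\frac17 .$$

By Theorem 2(c), this is the minimax rate, whenever it is small, if either $s$ or $B$ is bounded. The bound applies to (3) with any kernel, any bandwidth and unbounded working weights, provided that the fitted model is stored in $B$ bits. The family may also be selected by a goodness-of-fit test, as proposed in [6], with the choice counted among the bits.

## 3. The Simulation Design Revisited

The results in this section are analytical; we report no new simulations.

### 3.1. The Number of Parameters Needed

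**Corollary 1.** *Let $s$, $d$ and $p$ depend on $n$, with $p/n\to0$ and $h^2\lesssim\sqrt{p/n}$. Consider fits computed from $(z_i,\delta_i)_{i\le n}$ that are $(d,\eta)$-regular when $y\sim F_s$, with $\eta\lesssim\sqrt{p/n}$. Some such fit gives $\|\hat\beta-\beta^*\|_\Sigma=O_{\mathbb P}(\sqrt{p/n})$ uniformly over $\mathcal P$ if and only if*
$$s^2+d^2\gtrsim s\sqrt{n/p}. \tag{7}$$

Indeed, (7) says that $\Delta(s,d)\lesssim\sqrt{p/n}$, so Theorem 2(b) gives sufficiency. If (7) fails, Theorem 1(a) applies along a subsequence on which $\Delta(s,d)/\sqrt{p/n}\to\infty$.

For bounded $s$, the corollary requires $d\gtrsim(n/p)^{1/4}$. In [6], the coefficient vector is $(1,\dots,1)^T$, which corresponds to $s\asymp\sqrt p$. Condition (7) then becomes
$$p+d^2\gtrsim\sqrt n .$$
Thus order $n^{1/4}$ parameters are needed throughout the range $p=o(\sqrt n)$, and none are needed once $p\gtrsim\sqrt n$.

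The high-dimensional experiments of [6] have $n=20p$, well inside the second range. This suggests why three wrong families differ by only a few percent in their Table 5. It is only an interpretation, because their exponential censoring does not satisfy A3.

### 3.2. Unbounded Working Weights

Table 4 of [6] fits a normal model to shifted exponential censoring at $n=200$. The stability seen there does not persist as $n$ grows.

**Proposition 1.** *Fix $p$ and let $x\in[10,20]^p$. Let $\varepsilon$ be independent of $x$, with a shifted $t(4)$, $\chi^2(1)$ or Laplace law. Let $c$ be an independent shifted exponential variable. If (3) uses the normal survival function fitted by maximum likelihood and $h\le1$, then $\|\hat\beta\|_2\to\infty$ almost surely.*

## 4. Discussion

The form of (2) can be read off from the proof. A model with $d$ parameters must confuse two censoring laws whose survival functions differ by an oscillation of amplitude about $1/d$ and frequency about $\omega=d/s$. Under Laplace noise, the quantile score responds to that frequency with a gain of order $\omega/(1+\omega^2)$. The product of amplitude and gain is $\Delta(s,d)$.

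The results have several limits. The optimal fit for $d\gg s$ compresses the KM curve, and we do not show that maximum likelihood attains the same rate. Theorem 1(b) covers regular fits of the covariate-balancing type [20], but we prove it sharp only for bounded $d$. Theorems 2(c) and 3 leave a gap when both $s$ and $B$ grow. Finally, the lower bounds are worst-case statements, and particular designs can behave better.

## 5. Conclusions

Under A1–A4 and with bounded working weights, our findings are as follows.

1. The best worst-case bias of a regular $d$-parameter fit that ignores the covariates has the exact order $s/(s^2+d^2)$, when this is small.
2. For such fits and $h^2\lesssim\sqrt{p/n}\to0$, the rate $\sqrt{p/n}$ can survive misspecification exactly when (7) holds. With a fixed number of parameters, this requires $s\gtrsim\sqrt{n/p}$, and then the weights are not needed for that rate.
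3. For bounded $s$ and large $B$, no estimator based on the uncensored cases and a $B$-bit censoring model improves on the rate of the smoothed weighted estimator with a well-chosen model.

## Appendix A

Put $\psi(e)=\tau-\mathbb I(e<0)$. By A1, $\ell_h'$ is nondecreasing with values in $[\tau-1,\tau]$, and for $e\ne0$,

$$\ell_h'(e)=\psi(e)+\zeta(e/h),\qquad \zeta\text{ odd},\qquad\int|u\zeta(u)|\,du=\kappa_2/2. \tag{A1}$$

Hence $|\mathbb E\{\ell_h'(\varepsilon)\mid x\}|\le A\kappa_2h^2/2$. For $V\in\mathcal S$, define
$$r_V=S/V,\qquad g_V=\mathbb E\{r_V(y)\ell_h'(\varepsilon)x\},\qquad |g|_*=\sup_{\|v\|_\Sigma=1}v^Tg .$$
The function $r_V$ takes values in $[1/W,W]$ and has total variation at most $2W$. The symbol $g_{\hat S}$ denotes the map $V\mapsto g_V$ evaluated at $\hat S$. Let $D_V(v)=Q_V(\beta^*+v)-Q_V(\beta^*)$.

The first two lemmas adapt the localization argument of [8] so that it holds uniformly in the weights and in both directions.

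**Lemma A1.** *Let $Z(\rho)$ be the supremum of $|D_V(v)-\mathbb ED_V(v)|$ over $V\in\mathcal S$ and $\|v\|_\Sigma\le\rho$. Then $\mathbb EZ(\rho)\le8W\rho\sqrt{p/n}$.*

**Proof of Lemma A1.** The function $1/(WV)$ is nondecreasing with values in $[0,1]$, so it is an average of indicators of upper half-lines. At the cost of a factor $W$, we may therefore replace $1/V$ by such an indicator.

Symmetrization with Rademacher variables $e_i$ costs a factor 2. Condition on the data and order the $z_i$ decreasingly. The supremum over half-lines is now a maximum over partial sums, which Lévy's inequality removes at the cost of a factor 2. The maps $t\mapsto\delta_i\{\ell_h(\varepsilon_i-t)-\ell_h(\varepsilon_i)\}$ are 1-Lipschitz and vanish at zero, so the contraction inequality removes them at the cost of another factor 2. These three inequalities can be found in [21]. What remains is $\rho\,\mathbb E|n^{-1}\sum_ie_ix_i|_*\le\rho\sqrt{p/n}$. □

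**Lemma A2.** *Let $h\le c_0$ and $b\ge64W\alpha^{-1}\sqrt{p/n}$. Under any law in $\mathcal P$:*

*(i) if $b\le c_0$, then $\mathbb P\{|g_{\hat S}|_*\le b,\ \|\hat\beta-\beta^*\|_\Sigma>Cb\}\le\alpha$;*

*(ii) $\mathbb P\{|g_{\hat S}|_*\ge b,\ \|\hat\beta-\beta^*\|_\Sigma\le b/(4AW)\}\le\alpha$.*

**Proof of Lemma A2.** Since $y$ has a density, $\mathbb E(\delta\mid x,y)=S(y)$ almost surely. Thus $\mathbb ED_V(v)=-g_V^Tv+R_V(v)$, where
$$R_V(v)=\mathbb E\big[r_V(y)\{\ell_h(\varepsilon-x^Tv)-\ell_h(\varepsilon)+\ell_h'(\varepsilon)x^Tv\}\big].$$
The expression in braces is nonnegative. With $t=x^Tv$, its conditional mean given $x$ is $\int_0^t(t-a)(K_h*f_x)(a)\,da$. By A2,
$$1/A-A\sqrt{\kappa_2}\,h-A|a|\le (K_h*f_x)(a)\le A .$$
Together with the third moment bound in A4, this gives a constant $c_1>0$ such that
$$0\le R_V(v)\le\tfrac12AW\|v\|_\Sigma^2\ \text{ for all }v,\qquad R_V(v)\ge c_1\|v\|_\Sigma^2\ \text{ for }\|v\|_\Sigma\le c_1 .$$
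By Lemma A1 and Markov's inequality, for each fixed $\rho$ we have $Z(\rho)<b\rho/8$ with probability at least $1-\alpha$. We work on this event.

For (i), take $\rho=2b/c_1\le c_1$. If $|g_{\hat S}|_*\le b$, then $D_{\hat S}>0$ on the sphere of radius $\rho$. By convexity, every minimizer lies inside it.

For (ii), take $\rho=b/(AW)$ and suppose that $G=|g_{\hat S}|_*\ge b$. Choose $v_0$ with $\|v_0\|_\Sigma=\rho$ and $g_{\hat S}^Tv_0=G\rho$. Then
$$D_{\hat S}(v_0)<-G\rho+b\rho/2+b\rho/8\le-3G\rho/8 .$$
If $\|v\|_\Sigma\le\rho/4$, then $D_{\hat S}(v)>-G\rho/4-b\rho/8\ge-3G\rho/8$. No such $v$ is a minimizer. □

**Proof of Theorem 1.** Write $\Delta=\Delta(s,d)$.

*Step 1: the regression model.* Put $\gamma=8/\{\tau(1-\tau)\}$ and $f(e)=8\exp\{-\gamma\rho_\tau(e)\}$. This is an asymmetric Laplace density with $\tau$-quantile zero. Let $\mu$ be uniform on $J=[s/2,3s/2]$, and let $\bar t$ be the point of $J$ nearest to $t$. Given $\mu$, let $y$ have the density
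$$t\mapsto f(\bar t-\mu)\,w_0(t).$$
Here $w_0=1$ on $J$, and $w_0$ falls linearly to zero over a length $\tau/4$ to the left of $J$ and a length $(1-\tau)/4$ to the right.

Each ramp has the same mass as the exponential tail that it replaces. Hence $\mu$ is the conditional $\tau$-quantile, and A2 holds. Let $F_s$ be the law of $y$. It is supported in $[s/4,7s/4]$, has density at most $1/s$, and satisfies $\mathbb P(y\ge s)\ge(1-\tau)/2$.

Take $x=(1,\mu/s,\xi_3,\dots,\xi_p)^T$ and $\beta^*=(0,s,0,\dots,0)^T$. Given $\mu$, the $\xi_j\in\{-1,1\}$ are independent of each other and of $y$. Their conditional means will be chosen subject to
$$\textstyle\sum_j|\mathbb E(\xi_j\mid\mu)|\le1/2. \tag{A2}$$
Every such choice satisfies A4. Indeed, the conditional variance gives $\|v\|_\Sigma^2\ge\frac34\sum_{j\ge3}v_j^2$. The triangle inequality then bounds the $L^2$ norm of $v_1+v_2\mu/s$ by $C\|v\|_\Sigma$, so $\|v\|_2\le C\|v\|_\Sigma$. Also $\mathbb E(|v^Tx|^3\mid\mu)\le C\|v\|_2^3$, and $\mu$ has density $1/s$. The constants in this paragraph are absolute.

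*Step 2: inverting the score.* Let $\partial$ denote differentiation, and set
$$\mathcal L=\Big(1+\frac{\partial}{\gamma\tau}\Big)\Big(1-\frac{\partial}{\gamma(1-\tau)}\Big).$$
The density $f$ is the convolution of two one-sided exponential densities, and each factor of $\mathcal L$ inverts one of them. Thus $f*\mathcal L\chi=\chi$ for every smooth $\chi$ with compact support in the interior of $J$. It follows that, for all $t$,
$$\int_J\psi(t-\mu)f(\bar t-\mu)w_0(t)\,\mathcal L\chi(\mu)\,d\mu=-\chi'(t)/\gamma. \tag{A3}$$
For $t\in J$, this holds because $\psi f=-f'/\gamma$. For $t\notin J$, the factor $\psi(t-\mu)$ does not depend on $\mu$, so the left side is a multiple of $\chi(\bar t)=0$.

Divide $[s/2,s]$ into $k=2(d+1)$ cells of length $l=s/(2k)$, with midpoints $t_j$. Fix a smooth probability density $\varphi$ with compact support in $(-1/2,1/2)$. For $j\le k$ and $i=1,2$, put
$$\chi_j(t)=\varphi\{(t-t_j)/l\},\qquad\chi_{ji}(t)=\chi_j(t)\exp\{i(t-t_j)/(2s)\}.$$
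Then $|\mathcal L\chi_{ji}|\le N$, where $N=C(1+d^2/s^2)$, so that $sN=C/\Delta$. Let $\pi_{ji}=\mathcal L\chi_{ji}/(4N)$. The cells are disjoint, so $\sum_{j,i}|\pi_{ji}|\le1/2$. By (A3), every bounded measurable $r$ satisfies
$$\mathbb E\{r(y)\psi(\varepsilon)\pi_{ji}(\mu)\}=-\frac1{4\gamma sN}\int r\chi_{ji}'. \tag{A4}$$

For part (b), give $2k=4d+4$ of the $\xi$'s the conditional means $\pi_{ji}(\mu)$, and give the others mean zero. This law does not depend on the fit. For part (a), the fit does not see $x$, so we may postpone the choice.

*Step 3: two censoring laws with the same fit.* For a unit vector $u\in\mathbb R^{d+1}$, cut $[s/2,s]$ into consecutive intervals of lengths $su_0^2/2,\dots,su_d^2/2$. Let $\sigma_u$ equal $\operatorname{sgn}(u_j)$ on the $j$th interval and zero outside $[s/2,s]$. Put $\lambda_u=(3+\sigma_u)/(4s)$ on $[0,s]$. The map $u\mapsto\lambda_u\in\mathcal H_s$ is $L^1$-continuous.

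The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ agrees at some pair of antipodal points. Hence $\theta(\lambda_u)=\theta(\lambda_{-u})$ for some $u$. Let $V$ be the common working survival function.

At least $k/2$ cells have no cut point in their interior. On such a cell, one of $\lambda_u,\lambda_{-u}$ equals $1/(2s)$ and the other equals $2/(2s)$. If $S$ has hazard $i/(2s)$ on cell $j$, then
$$\int\frac SV\chi_{ji}'=S(t_j)\int\frac1V\Big(\chi_j'+\frac{i}{2s}\chi_j\Big).$$
Since $V\le1$, the integrals on the right for $i=1$ and $i=2$ differ by at least $l/(2s)=1/(4k)$. Also $S(t_j)\ge1/3$. Summing over these cells shows that one of the two censoring laws satisfies
$$\sum_{j,i}\Big|\int r_V\chi_{ji}'\Big|\ge\frac12\cdot\frac k2\cdot\frac1{12k}=\frac1{48}.$$
Fix that law. By (A4), there are signs such that $\pi=\sum_{j,i}\pm\pi_{ji}$ satisfies $|\pi|\le1/2$ and
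$$\mathbb E\{r_V(y)\psi(\varepsilon)\pi(\mu)\}\ge2c_2\Delta \tag{A5}$$
for a constant $c_2>0$.

*Step 4: from the score to the estimator.* Because $\zeta$ is odd, replacing $\psi$ by $\ell_h'$ changes the left side of (A5) by
$$\mathbb E\Big[\pi(\mu)\int\{r_V(\mu+e)f_x(e)-r_V(\mu)f_x(0)\}\zeta(e/h)\,de\Big].$$
The variation bound on $r_V$ gives $\mathbb E|r_V(\mu+e)-r_V(\mu)|\le2W|e|/s$. By (A1), the change is therefore at most $Ch^2$ in absolute value.

Replacing $V$ by $\hat S$ causes a further change of at most $W^2\int|\hat S-V|\,dF_s$. By (4), this is at most $W^2\eta/\alpha$ with probability at least $1-\alpha$. On that event, (5) implies $v^Tg_{\hat S}\ge c_2\Delta$ for any $v$ with $\mathbb E(v^Tx\mid\mu,y)=\pi(\mu)$.

For (a), choose $\mathbb E(\xi_3\mid\mu)=\pi(\mu)$, give the other $\xi$'s mean zero, and take $v^Tx=\xi_3$. Then $\|v\|_\Sigma=1$, so $|g_{\hat S}|_*\ge c_2\Delta$. For (b), let $v^Tx$ be the corresponding signed sum of the $2k$ covariates. Then $\|v\|_\Sigma^2\le2k+1\le5(d+1)$, so $|g_{\hat S}|_*\ge c_2\Delta/\sqrt{5(d+1)}$. Lemma A2(ii) completes both parts. □

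For Theorem 2, let $\mathcal S_0$ consist of the functions in $\mathcal S$ that equal 1 on $(-\infty,0)$ and are constant on $[s,\infty)$. On $\mathcal S_0$, define
$$\mathsf d(V,U)=\sup_{0\le t\le s}\Big|\int_0^t(V-U)\Big|+|V(s)-U(s)| .$$

**Lemma A3.** *Under any law in $\mathcal P$:*

*(i) $|g_V|_*\le C(h^2+1/s)$ for all $V\in\mathcal S$;*

*(ii) $|g_V|_*\le C\{h^2+\mathsf d(V,U)+\|U-S\|_{L^{3/2}(F)}\}$ for all $V,U\in\mathcal S_0$.*

**Proof of Lemma A3.** Fix $v$ with $\|v\|_\Sigma=1$.

(i) Write $r_V(y)=r_V(\mu)+\{r_V(y)-r_V(\mu)\}$. By (A1), the first term contributes at most $Ch^2$ to $v^Tg_V$. The measure $\nu=W\,d(-S)+d(1/V)$ has mass at most $2W$, and
$$|r_V(y)-r_V(\mu)|\le\nu\{t:|t-\mu|\le|\varepsilon|\}.$$
By Chebyshev's inequality, the second term contributes at most
$$\int\mathbb E\big[|v^Tx|\min\{1,A/(t-\mu)^2\}\big]\,\nu(dt).$$
Splitting the range of $\mu-t$ into unit intervals and applying A4 bounds this by $C/s$.

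(ii) Write $r_V=1+(S-U)/V+(U-V)/V$. The first term contributes at most $Ch^2$. By Hölder's inequality, the second contributes at most $WA^{1/3}\|U-S\|_{L^{3/2}(F)}$.

For the third, the function $k_x(t)=\ell_h'(t-\mu)f_x(t-\mu)/V(t)$ is bounded by $AW$ and has total variation at most $3AW$. Integration by parts on $[0,s]$, together with $\int_s^\infty|k_x|\le W$, gives $|\int(U-V)k_x|\le C\,\mathsf d(V,U)$. Multiply by $|v^Tx|$ and take expectations. □

**Lemma A4.** *Let $\tilde S\in\mathcal S_0$ be the maximum of $1/W$ and the KM estimator of $S$, held constant after the largest observation. Under any law in $\mathcal P$,*
$$\mathbb E\sup_{a\le t}|\tilde S(a)-S(a)|^2\le\frac C{n\,\mathbb P(y\ge t)},\qquad\mathbb E\|\tilde S-S\|_{L^{3/2}(F)}\le\frac C{\sqrt n}.$$

**Proof of Lemma A4.** Let $Y(a)=\#\{i:z_i\ge a\}$. Let $\Lambda\le\log W$ be the cumulative censoring hazard, and let $M$ be the counting process martingale of the censoring events, for which $d\langle M\rangle\le Y\,d\Lambda$. The standard representation ([22], Section 3.2) states that, for $a\le\max_iz_i$,
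$$\frac{\hat S_{\rm KM}(a)}{S(a)}-1=-\int_{[0,a]}\frac{\hat S_{\rm KM}(u-)}{S(u)}\,\frac{\mathbb I\{Y(u)>0\}}{Y(u)}\,dM(u).$$
Put $q=\mathbb P(z\ge t)\ge\mathbb P(y\ge t)/W$. For $u\le t$, the binomial variable $Y(u)$ satisfies $\mathbb E[\mathbb I\{Y(u)>0\}/Y(u)]\le2/(nq)$. The martingale on the right therefore has second moment at most $2W^2\log W/(nq)$ at $t$.

Doob's inequality and $\mathbb P(\max_iz_i<t)=(1-q)^n\le1/(nq)$ give the first claim, since truncation at $1/W$ only reduces the error. As $F$ is continuous,
$$\mathbb E\int|\tilde S-S|^{3/2}dF\le Cn^{-3/4}\int_0^1u^{-3/4}du .$$
Jensen's inequality gives the second claim. □

**Proof of Theorem 2.** Part (a) follows from Lemmas A3(i) and A2(i). It also settles (b) for $d\le1$ and (c) for $B=0$, with $\hat S\equiv1$.

For (b), let $d\ge2$ and $m=\lfloor d/2\rfloor$. Given $U\in\mathcal S_0$, put $M_U(t)=1-U(t)+t/s$, and define knots and levels by
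$$t_j=s\wedge\inf\{t\ge0:M_U(t)\ge2j/m\},\qquad a_j=\int_0^1U\{(1-u)t_{j-1}+ut_j\}\,du .$$
Then $t_0=0$ and $t_m=s$. Let $\Pi U\in\mathcal S_0$ equal $a_j$ on $[t_{j-1},t_j)$ and $U(s)$ on $[s,\infty)$. It has $m-1$ free knots and $m+1$ levels, hence at most $d$ parameters.

Each interval $(t_{j-1},t_j)$ has length at most $2s/m$, and $U$ varies on it by at most $2/m$. The integral of $\Pi U-U$ over each interval is zero. Therefore
$$\mathsf d(\Pi U,U)\le4s/m^2\le36s/d^2 .$$
Take $\hat S=\Pi\tilde S$. Since $\min(1/s,s/d^2)\le2\Delta(s,d)$, Lemma A3 gives
$$|g_{\hat S}|_*\le C\{h^2+\Delta(s,d)+\|\tilde S-S\|_{L^{3/2}(F)}\}.$$
Lemma A4, Markov's inequality and Lemma A2(i) now give the error bound.

To check regularity, let $S$ have its hazard in $\mathcal H_s$, so that $S$ is $(1/s)$-Lipschitz. Put $e=\sup|U-S|$. Both $M_U$ and $M_S$ increase at rate at least $1/s$. Hence corresponding knots differ by at most $se$, and corresponding levels differ by at most $2e$. In particular, the parameters of $\Pi S$ are $L^1$-continuous in the hazard.

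The jumps of $\Pi S$ sum to at most one, and $F_s$ has density at most $1/s$. Thus $\int|\Pi U-\Pi S|\,dF_s\le3e$. Lemma A4 at $t=s$ gives (4) with $\eta=C/\sqrt n$.

For (c), we use Bronshtein's theorem [23]: for $0<\epsilon\le1$, the concave 1-Lipschitz functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(C\epsilon^{-1/2})$ uniform balls of radius $\epsilon$. Apply it to $t\mapsto s^{-1}\int_0^{st}U$, and discretize $U(s)$ with mesh $\epsilon$. Taking $\epsilon$ of order $B^{-2}$ gives a $\mathsf d$-net in $\mathcal S_0$ with at most $2^B$ elements and radius $Cs/B^2$. Let $\hat S$ be the element nearest to $\tilde S$, and conclude as in (b). □

**Proof of Theorem 3.** It suffices to prove the two terms separately.

*Step 1: a family of response laws.* For $|\vartheta|\le1/2$, consider the density
$$p_\vartheta(t)=6t(1-t)\{1+\vartheta(2t-1)\},\qquad0\le t\le1 .$$
Its distribution function is $3t^2-2t^3-3\vartheta t^2(1-t)^2$. Its $\tau$-quantile is therefore continuous and strictly increasing in $\vartheta$, and ranges over a compact interval in $(0,1)$ that depends only on $\tau$. Divide this interval into $k=8(B+1)$ cells of length $l\asymp1/k$, with midpoints $q_j$. Choose $\vartheta_j$ so that $p_{\vartheta_j}$ has quantile $q_j$.

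Let $\phi$ be smooth and even, with compact support in $(-1/2,1/2)$, $\phi(0)=1$ and $\int\phi=0$. For $u\in\{-1,1\}^k$, put
$$R_u(t)=\frac{\epsilon_0l^2}s\sum_{j=1}^ku_j\,\phi\Big(\frac{t-q_j}l\Big),\qquad\omega_u=R_u'/p_0 .$$
Choose $\epsilon_0=\epsilon_0(\tau)>0$ so small that $|\omega_u|+|\omega_u'|\le1/(8s)$. Integration by parts gives
$$\int_0^tp_\vartheta\omega_u=\{1+\vartheta(2t-1)\}R_u(t)-2\vartheta\int_0^tR_u. \tag{A6}$$
This vanishes at $t=1$, so $p_\vartheta(1+\omega_u)$ is a probability density. It lies between $p_0/4$ and 4.

Define a law $P_{u,j}$ as follows. Let $m=\lfloor2s\rfloor$, let $a$ be uniform on $\{0,\dots,m-1\}$, and let $\xi_3,\dots,\xi_p$ be independent fair signs. Given these, let $T$ have density $p_{\xi_3\vartheta_j}(1+\omega_u)$. Set
$$x=(1,a/m,\xi_3,\dots,\xi_p)^T,\qquad y=(a+T)/2 .$$
Let $q^\pm$ be the $\tau$-quantile of $T$ given $\xi_3=\pm1$. The conditional quantile $(a+q^{\pm})/2$ of $y$ is linear in $x$, and $2(\beta_1^*+\beta_3^*)=q^+$.

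The density bounds place $q^\pm$ in $[\tau/4,1-(1-\tau)/4]$, so A2 holds. The eigenvalues of $\Sigma$ lie between positive absolute constants, and $|\mu-t|\le1$ confines $a$ to at most six values. Hence A4 holds.

Since $\int_0^{q_j}R_u=0$, Equation (A6) shows that $u_j\{\mathbb P(T\le q_j\mid\xi_3=1)-\tau\}\ge\epsilon_0l^2/(2s)$. The density is at most 4, so
$$u_j(q_j-q^+)\ge\epsilon_0l^2/(8s). \tag{A7}$$

*Step 2: censoring that hides $u$.* Extend $\omega_u$ with period one, and set
$$S_u(t)=\frac{\exp\{-t/(2s)\}}{1+\omega_u(2t)},\qquad0\le t\le m/2,$$
placing the remaining censoring mass at infinity. The hazard $1/(2s)+2\omega_u'(2t)/\{1+\omega_u(2t)\}$ lies in $[0,1/s]$, so A3 holds.

The construction has three properties.

- The marginal density of $T$ is $p_0(1+\omega_u)$. Hence the law of $(z_i,\delta_i)_{i\le n}$ does not depend on $j$.
- The factor $1+\omega_u$ cancels in the subdensity of an uncensored response. Hence the law of $O=(\delta_i,\delta_iz_i)_{i\le n}$ depends on neither $u$ nor $j$.
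- An uncensored response determines $(a,T)$, and $\mathbb P(\xi_3=1\mid a,T)=\{1+\vartheta_j(2T-1)\}/2$. Hence, given all $(z_i,\delta_i)$, the law of the uncensored covariates depends only on $(O,j)$.

*Step 3: the information bound.* Draw $u$ and $j$ independently and uniformly. Then $j$ is independent of $(u,O,\mathsf m)$, and $O$ is independent of $u$. With mutual information measured in bits,
$$\sum_{i=1}^kI(u_i;O,\mathsf m)\le I(u;O,\mathsf m)=I(u;\mathsf m\mid O)\le B .$$
Given $j$, the estimator $\check\beta$ is a randomized function of $(O,\mathsf m)$. Guess $u_j$ by the sign of $q_j-2(\check\beta_1+\check\beta_3)$. By Fano's inequality and concavity, the average error probability has binary entropy at least $1-B/k\ge7/8$, so it exceeds $1/4$. By (A7), a wrong guess implies $\|\check\beta-\beta^*\|_\Sigma\ge c_0/\{s(1+B)^2\}$. This proves the second term.

*Step 4: the parametric term.* This is Assouad's standard argument [24]. Take $c=\infty$ and $x=(1,U,\xi_3,\dots,\xi_p)^T$, with $U$ uniform on $[0,1]$ and independent fair signs $\xi_j$. Let
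$$y=sU+\frac1{2\sqrt n}\sum_{j\ge3}u_j\xi_j+\varepsilon,$$
where $u_j=\pm1$ and $\varepsilon$ is an independent normal variable with variance one and $\tau$-quantile zero. These laws belong to $\mathcal P$.

Changing one $u_j$ gives Kullback–Leibler divergence $1/2$ between the sample laws, hence total variation distance at most $1/2$. Under a uniform prior, the expected fraction of wrongly estimated signs is thus at least $1/4$. This fraction is at least $1/8$ with probability at least $1/7$, and then $\|\check\beta-\beta^*\|_\Sigma^2\ge(p-2)/(32n)$. □

**Proof of Proposition 1.** Constants in this proof may depend on the law of the data. Write the normal survival function as $\Phi(\theta_1-\theta_2t)$ with $\theta_2>0$. Up to a term free of $\theta$, the log-likelihood of one observation is
$$(1-\delta)\{\log\theta_2-(\theta_1-\theta_2z)^2/2\}+\delta\log\Phi(\theta_1-\theta_2z).$$
It is concave, and it is integrable because $\mathbb Ez^2<\infty$. The censored times are nondegenerate, so the mean of the first term is strictly concave with compact upper level sets. The second term is nonpositive. The expected log-likelihood thus has a unique maximizer $\theta^*$, with $\theta_2^*>0$. Concavity and the strong law give $\hat\theta\to\theta^*$ almost surely.

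Fix $M>0$. Choose $T$ so large that $\ell_h'(t-x^T\beta)\ge\tau/2$ whenever $t>T$, $\|\beta\|_2\le M$ and $h\le1$. After enlarging $T$, we have almost surely, for all large $n$,
$$1/\hat S(t)\ge\exp\{(\theta_2^*t)^2/8\}\ \text{ for }t>T,\qquad1/\hat S(t)\le C_T\ \text{ for }t\le T .$$
Since $10\le x_{i1}\le20$, it follows that, uniformly over $\|\beta\|_2\le M$,
$$-\frac{\partial Q_{\hat S}(\beta)}{\partial\beta_1}\ge\frac{5\tau}n\sum_{i=1}^n\delta_i\,\mathbb I(z_i>T)\exp\{(\theta_2^*z_i)^2/8\}-20C_T .$$
For each of the three error laws and all large $t$,
$$\mathbb P(\delta=1,\ z>t)\ge\mathbb P(t<y\le t+1)\,S(t+1)\ge\exp(-Ct).$$
The summands therefore have infinite mean, and their average tends to infinity almost surely. Eventually $Q_{\hat S}$ has no stationary point with $\|\beta\|_2\le M$. Letting $M$ run through the integers completes the proof. □

## References

1. Koenker, R.; Bassett, G. Regression quantiles. *Econometrica* **1978**, *46*, 33–50.
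2. Koul, H.; Susarla, V.; Van Ryzin, J. Regression analysis with randomly right-censored data. *Ann. Stat.* **1981**, *9*, 1276–1288.
3. Stute, W. Consistent estimation under random censorship when covariables are present. *J. Multivar. Anal.* **1993**, *45*, 89–103.
4. Bang, H.; Tsiatis, A.A. Median regression with censored cost data. *Biometrics* **2002**, *58*, 643–649.
5. Overgaard, M. A comparison of Kaplan–Meier-based inverse probability of censoring weighted regression methods. *arXiv* **2024**, arXiv:2412.07495.
6. Wang, M.; Ma, X.; Wang, X.; Wang, J.; Zhou, X.; Gao, Q. Smoothing estimation of parameters in censored quantile linear regression model. *Mathematics* **2025**, *13*, 192.
7. Fernandes, M.; Guerre, E.; Horta, E. Smoothing quantile regressions. *J. Bus. Econ. Stat.* **2021**, *39*, 338–357.
8. He, X.; Pan, X.; Tan, K.M.; Zhou, W.X. Smoothed quantile regression with large-scale inference. *J. Econom.* **2023**, *232*, 367–388.
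9. Goldberger, A.S. Linear regression after selection. *J. Econom.* **1981**, *15*, 357–366.
10. Breslow, N.; Crowley, J. A large sample study of the life table and product limit estimates under random censorship. *Ann. Stat.* **1974**, *2*, 437–453.
11. Hirano, K.; Imbens, G.W.; Ridder, G. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* **2003**, *71*, 1161–1189.
12. Kang, J.D.Y.; Schafer, J.L. Demystifying double robustness: A comparison of alternative strategies for estimating a population mean from incomplete data. *Stat. Sci.* **2007**, *22*, 523–539.
13. Yang, S.; Zhao, W. When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. *arXiv* **2026**, arXiv:2610.08602.
14. Balakrishnan, S.; Kennedy, E.H.; Wasserman, L. The fundamental limits of structure-agnostic functional estimation. *arXiv* **2023**, arXiv:2305.04116.
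15. DeVore, R.A.; Howard, R.; Micchelli, C. Optimal nonlinear approximation. *Manuscr. Math.* **1989**, *63*, 469–478.
16. Hobby, C.R.; Rice, J.R. A moment problem in $L_1$ approximation. *Proc. Am. Math. Soc.* **1965**, *16*, 665–670.
17. Kremer, I.; Nisan, N.; Ron, D. On randomized one-round communication complexity. *Comput. Complex.* **1999**, *8*, 21–49.
18. Kim, A.K.H.; Samworth, R.J. Global rates of convergence in log-concave density estimation. *Ann. Stat.* **2016**, *44*, 2756–2779.
19. White, H. Maximum likelihood estimation of misspecified models. *Econometrica* **1982**, *50*, 1–25.
20. Imai, K.; Ratkovic, M. Covariate balancing propensity score. *J. R. Stat. Soc. Ser. B* **2014**, *76*, 243–263.
21. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
22. Fleming, T.R.; Harrington, D.P. *Counting Processes and Survival Analysis*; Wiley: New York, NY, USA, 1991.
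23. Bronshtein, E.M. ε-entropy of convex sets and functions. *Sib. Math. J.* **1976**, *17*, 393–398.
24. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
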